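\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{{\sf X}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\dl}{\underline{\delta}}

\begin{document}

\title{The Cost of Positive Semi-Definiteness in Scalar-Weight Shrinkage of High-Dimensional Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}
\medskip

The covariance functions of $N$ functional time series of length $T$ are commonly estimated by removing a few principal components and multiplying each residual covariance function by a scalar weight, as in hard, soft, SCAD or adaptive lasso thresholding. We ask whether such an estimate can be both accurate and positive semi-definite. If the sample curves of each series are linearly independent, the estimate is positive semi-definite exactly when the matrix of weights is. We determine, up to a subpolynomial factor, the smallest functional $\ell_1$ error for the idiosyncratic covariance under this constraint. We assume an infinite-dimensional Gaussian idiosyncratic part with at most polynomial eigenvalue decay, a bounded sparsity index, nearly root-$T$ accurate residual covariances, and subpolynomial growth of $\log N$ and the factor number. Consistency is possible if the panel can be split at random into groups of size $T^{1/2-\gamma}$, for some $\gamma>0$, with negligible covariance between groups. It is possible only if this can be done at size $T^{1/2+\gamma}$ for every $\gamma>0$. For $N\geq T$ and non-zero covariances bounded away from zero, the best error is $T^{-1/(d+2)+o(1)}$ on a $d$-dimensional lattice, of order $(\log T)^{-2}$ on a complete binary tree, and of order one on an expander. Unconstrained thresholding attains $T^{-1/2+o(1)}$ in each case. An operator-valued correction of the diagonal blocks avoids this cost: it gives a positive semi-definite estimate, keeps all off-diagonal blocks, and at most doubles the $\ell_1$ error.

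\medskip
\noindent{\em Keywords}: Cheeger inequality, covariance operator, functional factor model, functional thresholding, hyperfiniteness, positive semi-definiteness.

\section{Introduction}

An estimated covariance structure is often used to simulate curves, to attach a variance to a linear functional, or to minimise the risk of a portfolio. Each of these tasks needs the estimate to be positive semi-definite. For real-valued data this requirement is asymptotically harmless. If the true covariance matrix has eigenvalues bounded away from zero, any estimate that is consistent in operator norm is eventually positive definite (Bickel and Levina, 2008; Fan, Liao and Mincheva, 2013). The argument is unavailable for random functions, whose covariance operators are compact.

Thresholding has nevertheless become the standard tool for large matrices of covariance functions. Fang, Guo and Qiao (2024) introduce functional versions of the usual rules. Leng, Li, Shang and Xia (2024) combine them with principal component analysis (PCA) in a dual functional factor model, and Li, Qiao and Wang (2023) study a closely related procedure. These papers obtain the same convergence rates as in the real-valued case, and their target is always positive semi-definite. The hard, soft, SCAD and adaptive lasso rules that they use all multiply each sample covariance function by a scalar. It is therefore natural to ask when such an estimate is itself a matrix of covariance functions, and how much accuracy is lost by insisting that it be one.

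In this paper we answer both questions for fully observed, infinite-dimensional curves. We first show that the estimate is positive semi-definite if and only if the $N\times N$ matrix of weights is. A chain of three series, with the middle one correlated with two uncorrelated neighbours, already makes the usual estimates indefinite. Our main results concern the best possible positive semi-definite weights, which may depend on the data and even on the true covariance. Under Assumptions \ref{ass:1} and \ref{ass:2} below, their error equals the value of a deterministic convex programme up to a factor $T^{o(1)}$. Whether it tends to zero depends on the geometry of the idiosyncratic dependence, which the sparsity index does not capture. The panel must fall apart into groups of about $\sqrt T$ series. For the same sparsity index, the best error ranges from nearly $T^{-1/2}$, through slower powers and a logarithmic rate, to a constant. Finally, we show that the $\ell_1$ rate of Leng et al.\ (2024) is recovered once the diagonal blocks may be changed by operators.

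The closest earlier results are algebraic. Guillot and Rajaratnam (2012) prove that a pattern of zeros preserves positive definiteness of {\em every} matrix only if it corresponds to a disjoint union of complete graphs. Damase and Pascoe (2026) quantify the damping of correlations caused by thresholding functions that preserve positivity. These are worst-case statements, and the argument above shows that they need not affect the matrix actually observed in a real-valued sample. For curves, almost every sample is a worst case. The reason is the degeneracy of unsmoothed functional canonical correlations found by Leurgans, Moyeed and Silverman (1993). That positive semi-definite weights are {\em sufficient} is Schur's product theorem, used for tapering by Furrer and Bengtsson (2007). On a line, their quadratic bias is familiar from lag windows (Andrews, 1991). Repairs of indefinite real-valued estimates are discussed by El Karoui (2008) and Xue, Ma and Zou (2012). To our knowledge, the consistency criterion and the optimal rates below are new.

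Our criterion is a quantitative form of strong hyperfiniteness, a notion equivalent to Property A of Yu (2000); see Elek (2021). The proof of its necessity adapts the heat-kernel method of Arora, Barak and Steurer (2015) and Steurer (2010). It also uses the duality between random and weighted partitions, and a separation of weight scales, as in Romero, Wrochna and \v{Z}ivn\'y (2019) and Elek (2021).

Sections \ref{sec2} and \ref{sec3} set out the model and the estimators. Section \ref{sec4} contains the general theory, Section \ref{sec5} computes rates for particular dependence graphs, and Section \ref{sec6} concludes. Appendices A and B contain the proofs, and Appendix C states a partition theorem that we use. We write $\|\cdot\|_{\rm S}$ and $\|\cdot\|_{\rm O}$ for the Hilbert--Schmidt and operator norms, $\|\cdot\|$ for the spectral norm of a real matrix, and $|\cdot|$ for the norm of a vector or curve. For a matrix of operators, $\|A\|_{{\rm S},1}=\max_i\sum_j\|A_{ij}\|_{\rm S}$ is the functional $\ell_1$ norm, and $A\succeq0$ means that $A$ is positive semi-definite. Limits are taken as $T\to\infty$, with the dimension and the model allowed to depend on $T$, and {\em w.p.a.1} abbreviates ``with probability approaching one''. The letters $c$ and $M$ denote positive constants, independent of $T$, whose values may vary.

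\section{Dual functional factor models}\label{sec2}

For $i=1,\cdots,N$ and $t=1,\cdots,T$, we observe a curve $X_{it}$ in a separable Hilbert space ${\mathscr H}_i$. The model of Leng et al.\ (2024) is
\begin{equation}\label{eq2.1}
X_{it}=\chi_{it}+\ve_{it},\qquad \chi_{it}=\sum_{k=1}^{k_\ast}{\mathbf B}_{ik}F_{tk},\qquad F_{tk}=\Phi_k^{\intercal}G_t+\eta_{tk}.
\end{equation}
Here ${\mathbf B}_{ik}$ are loading operators and $F_{tk}$ are functional factors. The factors are approximated through $q$ basis functions $\Phi_k$ and a random vector $G_t\in{\mathbb R}^q$, with remainder $\eta_{tk}$. The idiosyncratic process $\ve_t=(\ve_{1t},\cdots,\ve_{Nt})^\intercal$ is stationary and centred, with covariance $C_\ve=(C_{\ve,ij})_{N\times N}$. We identify covariance functions with their operators and put
\[
a_{ij}=\|C_{\ve,ij}\|_{\rm S}.
\]

Two summaries of $(a_{ij})$ will govern the results. For a correlation matrix $R=(r_{ij})_{N\times N}$, that is, $R\succeq0$ with $r_{ii}=1$, let
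\[
b(R)=\max_i\sum_ja_{ij}(1-r_{ij}),\qquad \kappa(R)=\max_i\sum_j|r_{ij}|.
\]
The first summary is the value of a convex programme over correlation matrices:
\begin{equation}\label{eq2.2}
\Psi(s)=\min_R\{b(R)+s\,\kappa(R)\},\qquad s>0.
\end{equation}
The second measures how much covariance is lost when the panel is split into small groups:
\begin{equation}\label{eq2.3}
\phi(m)=\min_{\mathcal P}\max_i\sum_ja_{ij}\,{\sf P}({\mathcal P}\text{ separates }i\text{ and }j),\qquad m\geq1.
\end{equation}
The minimum is over random partitions ${\mathcal P}$ of $\{1,\cdots,N\}$ whose parts have at most $m$ elements. Random partitions are needed because every row must lose little, including the rows near a boundary.

\section{Estimation methodology}\label{sec3}

Define $\X_i:{\mathbb R}^T\to{\mathscr H}_i$ by $\X_iz=T^{-1/2}\sum_tz_tX_{it}$. For $0\leq q<T$, let $\Pi$ be the orthogonal projection onto $q$ leading eigenvectors of the $T\times T$ matrix $\sum_i\X_i^\ast\X_i$. The PCA estimate of the common covariance and the sample covariance of the residual curves are
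\begin{equation}\label{eq3.1}
\wt C_{\chi,ij}=\X_i\Pi\X_j^\ast,\qquad \wh C_{\ve,ij}=\X_i(I-\Pi)\X_j^\ast.
\end{equation}
A real symmetric matrix $W=(w_{ij})$ defines the {\em scalar-weight} estimates
\begin{equation}\label{eq3.2}
\wt C_\ve(W)=\big(w_{ij}\wh C_{\ve,ij}\big)_{N\times N},\qquad \wt C_X(W)=\wt C_\chi+\wt C_\ve(W).
\end{equation}
We call $W$ a {\em thresholding rule at level $\rho$} if, for all $i$ and $j$,
\begin{equation}\label{eq3.3}
|w_{ij}|\leq1,\qquad |1-w_{ij}|\,\|\wh C_{\ve,ij}\|_{\rm S}\leq\rho,\qquad w_{ij}=0\ \text{ if }i\neq j\text{ and }\|\wh C_{\ve,ij}\|_{\rm S}\leq\rho.
\end{equation}
The four rules implemented by Leng et al.\ (2024) satisfy (\ref{eq3.3}). The class (\ref{eq3.2}) also contains their versions with entry-dependent thresholds, as well as banding, tapering and proportional inflation of the diagonal. It excludes rules that change the shape of a covariance function, such as rank truncation.

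Our main object is the oracle error
\begin{equation}\label{eq3.4}
\ell_+=\inf\Big\{\|\wt C_\ve(W)-C_\ve\|_{{\rm S},1}:\ \wt C_X(W)\succeq0\Big\}.
\end{equation}
The infimum is taken separately for each sample, so a lower bound on $\ell_+$ applies to every way of choosing or tuning the weights.

We also consider one estimator outside (\ref{eq3.2}). Given $W$, let $(D_1,\cdots,D_N)$ solve
\begin{equation}\label{eq3.5}
\text{minimise }\max_i\|D_i\|_{\rm S}\quad\text{subject to}\quad D_i\succeq0,\quad \wt C_\ve(W)+\diag(D_1,\cdots,D_N)\succeq0,
\end{equation}
where $D_i$ acts on the span of the residual curves of series $i$ and vanishes on its orthogonal complement. This is a semidefinite programme in $N$ matrices of order at most $T-q$. Set
\[
\wt C_\ve^+(W)=\wt C_\ve(W)+\diag(D_1,\cdots,D_N),\qquad \wt C_X^+(W)=\wt C_\chi+\wt C_\ve^+(W).
\]
The correction takes the place of a multiple of the identity, whose Hilbert--Schmidt norm would be infinite.

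\section{Large sample theory}\label{sec4}

We list the conditions first, and then treat indefiniteness, the oracle error and the corrected estimator in turn.

\subsection{Regularity conditions}

\begin{assumption}\label{ass:1}
We have $\ve_t=\zeta_t+\ve_t'$, where the $\zeta_t$ are i.i.d.\ centred Gaussian elements with covariance $C_\zeta$, independent of $\{(\chi_t,\ve'_t)\}$. There are constants $c_\zeta>0$ and $\alpha>1$ such that, for all $i$ and $k$, the $k$-th largest eigenvalue of $C_{\zeta,ii}$ is at least $c_\zeta k^{-\alpha}$.
\end{assumption}

\begin{assumption}\label{ass:2}
(i) For constants $0\leq\iota<1$ and $\varpi\geq1$, we have $\max_{i,j}a_{ij}\leq1$ and $\max_i\sum_ja_{ij}^\iota\leq\varpi$, where $0^0=0$.

(ii) We have $q+\log N\leq T^{o(1)}$, and there is a deterministic $\delta=T^{-1/2+o(1)}$ such that, w.p.a.1,
\begin{equation}\label{eq4.1}
\max_{i,j}\|\wh C_{\ve,ij}-C_{\ve,ij}\|_{\rm S}\leq\delta.
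\end{equation}
\end{assumption}

\begin{remark}
Assumption \ref{ass:1} makes the idiosyncratic curves infinite-dimensional. It leaves $\chi_t$, $\ve_t'$ and the cross-sectional correlation of $\zeta_t$ unrestricted. It holds with $\alpha=2$ for correlated Brownian motions that are independent over $t$ and of the factors. It also holds for a stationary scalar-coefficient AR(1) process with such innovations, since the spectral density of the filter is bounded below.

Assumption \ref{ass:2}(i) is the sparsity condition of Leng et al.\ (2024) with a bounded index; the bound $a_{ij}\leq1$ fixes the units. Under their Assumptions 1--3, their equation (A.21) bounds the left side of (\ref{eq4.1}) by
\[
O_P\Big(q\big\{q+[\log(N\vee T)]^{M}\big\}T^{-1/2}+q^3N^{-1/2}+q^3\xi_q\Big),
\]
where $\xi_q$ is the root mean square order of $\eta_{tk}$. Thus (\ref{eq4.1}) holds in their setting when $q+\log N\leq T^{o(1)}$, $N\geq T$ and $\xi_q\leq T^{-1/2+o(1)}$. Here we read their Assumption 2(ii) as an upper bound, which is all that their proofs use.
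\end{remark}

\subsection{Indefiniteness of functional thresholding}

\begin{prop}\label{prop:4.1}
(i) Suppose that $X_{i1},\cdots,X_{iT}$ are linearly independent for every $i$, which holds almost surely under Assumption \ref{ass:1}. If $W$ has $k$ negative eigenvalues, then $\wt C_\ve(W)$ and $\wt C_X(W)$ each have exactly $k(T-q)$. In particular,
\[
\wt C_X(W)\succeq0\iff\wt C_\ve(W)\succeq0\iff W\succeq0.
\]

(ii) Suppose that Assumptions \ref{ass:1} and \ref{ass:2}(ii) hold and that $W$ is a thresholding rule at a level $\rho\geq2\delta$. If $a_{ij},a_{il}\geq5\rho$ and $a_{jl}\leq\rho/2$ for some distinct $i,j,l$, then $\wt C_X(W)$ has at least $T-q$ negative eigenvalues w.p.a.1.
\end{prop}

\begin{remark}
The negative eigenvalues are no larger in magnitude than the estimation error for $C_\ve$. They are not small relative to the sample variances in the same directions. Indeed, by (\ref{eqA.1}) below, the infimum of $\langle x,\wt C_\ve(W)x\rangle/\sum_i\langle x_i,\wh C_{\ve,ii}x_i\rangle$ is the smallest eigenvalue of $W$. Note also that linear independence requires at least $T$ coordinates per curve. Our lower bounds do not concern curves reduced to a small number of grid values or scores.
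\end{remark}

\subsection{Convergence properties}

Let $n=\lceil64\{q+\log(NT)\}\rceil$ and
\begin{equation}\label{eq4.2}
\dl=\frac{c_\zeta(3n)^{-\alpha}}{4\sqrt{(q+1)T}}.
\end{equation}
Under Assumption \ref{ass:2}(ii), $\dl=T^{-1/2+o(1)}$. Lemma \ref{le:B.2} shows that every residual covariance function contains noise of size at least $\dl$, which no choice of weight can cancel against the signal. This reduces the oracle problem to (\ref{eq2.2}).

\begin{prop}\label{prop:4.2}
Under Assumptions \ref{ass:1} and \ref{ass:2}, w.p.a.1,
\begin{equation}\label{eq4.3}
\max\Big\{c\,\Psi(\dl)-\delta^{1-\iota},\ \ c\,(\dl/\delta)\Psi(\delta)\Big\}\ \leq\ \ell_+\ \leq\ \Psi(\delta).
\end{equation}
In particular, $\ell_+=T^{o(1)}\Psi(T^{-1/2})$ w.p.a.1.
\end{prop}

The next theorem is our main result. It identifies when positive semi-definite weights can be consistent.

\begin{theorem}\label{thm:4.3}
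Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold. For every $0<\gamma<1/2$ there is a constant $c_\gamma>0$ such that, w.p.a.1,
\begin{equation}\label{eq4.4}
c_\gamma\,\phi\big(T^{1/2+\gamma}\big)^2-(\log T)^{-2}\ \leq\ \ell_+\ \leq\ \phi\big(T^{1/2-\gamma}\big)+T^{-\gamma/2}.
\end{equation}
Hence $\ell_+=o_P(1)$ if $\phi(T^{1/2-\gamma})\to0$ for some such $\gamma$, and only if $\phi(T^{1/2+\gamma})\to0$ for all such $\gamma$.
\end{theorem}

\begin{remark}
The upper bound is achieved by averaging block-diagonal truncations of $\wh C_\ve$ over a random partition. Such averages form a small part of the positive semi-definite cone. The lower bound shows that, as far as consistency is concerned, the whole cone can gain at most an arbitrarily small power of $T$ in the group size.

The oracle can be imitated from data. Take a thresholded estimate with $\ell_1$ error $e$, and choose $W\succeq0$ so that $\wt C_\ve(W)$ is closest to it in $\ell_1$ norm. By the triangle inequality, the resulting error is at most $\ell_++2e$.
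\end{remark}

The obstruction persists in the weaker operator norm, with $T$ in place of $\sqrt T$.

\begin{theorem}\label{thm:4.4}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold and $\max_i{\sf E}|\ve_{it}|^2\leq M$. If some possibly random $W$ satisfies $\wt C_X(W)\succeq0$ w.p.a.1 and $\|\wt C_\ve(W)-C_\ve\|_{\rm O}=o_P(1)$, then $\phi(T^{1+\gamma})\to0$ for every $\gamma>0$.
\end{theorem}

The corrected estimator is subject to neither restriction.

\begin{theorem}\label{thm:4.5}
For every sample and every symmetric $W$, programme (\ref{eq3.5}) has a solution. The estimates $\wt C_\ve^+(W)$ and $\wt C_X^+(W)$ are positive semi-definite, and
\begin{equation}\label{eq4.5}
\|\wt C_\ve^+(W)-C_\ve\|_{{\rm S},1}\leq2\|\wt C_\ve(W)-C_\ve\|_{{\rm S},1}.
\end{equation}
If Assumption \ref{ass:2} holds and $W$ is a thresholding rule at a level $2\delta\leq\rho\leq1$, the right side is at most $10\varpi\rho^{1-\iota}$ w.p.a.1.
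\end{theorem}

\begin{remark}
Inequality (\ref{eq4.5}) is deterministic. It therefore transfers the $\ell_1$ rate in Theorem 4.2 of Leng et al.\ (2024), including the case of a diverging sparsity index, to a positive semi-definite estimate with the same off-diagonal zeros. We do not claim that the rate in the maximum norm is preserved when it differs from the $\ell_1$ rate.
\end{remark}

\section{Rates for specific dependence graphs}\label{sec5}

Let ${\mathcal G}$ be the graph joining $i\neq j$ when $a_{ij}>0$.

\begin{assumption}\label{ass:3}
Assumption \ref{ass:2}(i) holds with $\iota=0$, every non-zero $a_{ij}$ is at least a constant $a_0>0$, and $N\geq T$.
\end{assumption}

The degrees of ${\mathcal G}$ are then bounded by $\varpi$. Every graph of bounded degree can occur. If $A$ is its adjacency matrix, take $C_\ve=\{I+A/(2\varpi)\}\otimes C_0$, where $C_0$ is the covariance of Brownian motion on $[0,1]$.

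Let $V(h)$ be the largest number of vertices in a closed ball of radius $h$ in the graph distance, and put
\[
\Gamma(s)=\inf_{h>0}\big\{h^{-2}+sV(h)\big\}.
\]
By a lattice we mean $\{1,\cdots,N^{1/d}\}^d$ with nearest-neighbour edges and fixed $d$. By an expander we mean a graph whose Laplacian has second smallest eigenvalue at least a constant $g>0$.

\begin{theorem}\label{thm:5.1}
Under Assumptions \ref{ass:1}--\ref{ass:3}, the following statements hold w.p.a.1. For every ${\mathcal G}$ we have $\ell_+\geq c\,\Gamma(\dl)-\delta$. If ${\mathcal G}$ is planar or a lattice, then also $\ell_+\leq M\Gamma(\delta)$. Moreover:

(i) if ${\mathcal G}$ has a connected component with at least $T^{1/6}$ vertices, then $\ell_+\geq T^{-1/3+o(1)}$;

(ii) if ${\mathcal G}$ is a $d$-dimensional lattice, then $\ell_+=T^{-1/(d+2)+o(1)}$;

(iii) if ${\mathcal G}$ is a complete binary tree, then $c(\log T)^{-2}\leq\ell_+\leq M(\log T)^{-2}$;

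(iv) if ${\mathcal G}$ is an expander, then $c\leq\ell_+\leq M$.
\end{theorem}

\begin{remark}
In all four cases, thresholding at level $2\delta$ and its corrected version have error at most $T^{-1/2+o(1)}$ by Theorem \ref{thm:4.5}. Scalar weights can match this rate when ${\mathcal G}$ is a union of components of bounded size, since then $\Psi(\delta)\leq M\delta$. Part (i) shows that a single long chain of correlated series rules this out. It covers, for infinite-dimensional curves, the banded pattern simulated by Leng et al.\ (2024). For planar networks, the rate is determined up to $T^{o(1)}$ by the growth of balls alone.
\end{remark}

\section{Conclusion}\label{sec6}

For infinite-dimensional curves, a scalar-weight covariance estimate is positive semi-definite only when its weights are. Under our assumptions this has a statistical cost, which ranges from none to inconsistency and depends on how easily the idiosyncratic dependence can be cut into small groups. The cost is avoided by correcting the diagonal blocks with operators. We have not determined the subpolynomial factors in general, nor the oracle error for a diverging sparsity index or for curves recorded at fewer than $T$ points.

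\section*{Appendix A:\ Proofs of the main results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Assumption \ref{ass:2}(i) implies $\sum_ja_{ij}\leq\varpi$ and $\sum_j\min(a_{ij},x)\leq\varpi x^{1-\iota}$ for $x>0$. Assumption \ref{ass:1} implies $C_{\ve,ii}\succeq C_{\zeta,ii}$, so that $a_{ii}\geq\|C_{\ve,ii}\|_{\rm O}\geq c_\zeta$. We use these facts freely and take $T$ large.

\medskip
\noindent{\bf Proof of Proposition \ref{prop:4.1}}.\ (i) Under Assumption \ref{ass:1}, the $T\times T$ matrix of scores of $X_{i1},\cdots,X_{iT}$ on the first $T$ eigenfunctions of $C_{\zeta,ii}$ has a density. It is therefore non-singular almost surely, which gives linear independence.

Let $\X=\diag(\X_1,\cdots,\X_N)$ and let $J$ be the $N\times N$ matrix of ones. By (\ref{eq3.1}),
\begin{equation}\label{eqA.1}
\wt C_\ve(W)=\X\{W\otimes(I-\Pi)\}\X^\ast,\qquad \wt C_X(W)=\X\{J\otimes\Pi+W\otimes(I-\Pi)\}\X^\ast.
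\end{equation}
Linear independence makes $\X$ injective on ${\mathbb R}^{NT}$, so it is an isometry composed with an invertible matrix. By Sylvester's law of inertia, each operator in (\ref{eqA.1}) has as many negative eigenvalues as the matrix in braces. The matrices $J\otimes\Pi\succeq0$ and $W\otimes(I-\Pi)$ act on orthogonal subspaces, and the latter has $k(T-q)$ negative eigenvalues.

(ii) On (\ref{eq4.1}), the blocks $\wh C_{\ve,ij}$ and $\wh C_{\ve,il}$ have norm at least $4\rho$, and $\wh C_{\ve,jl}$ has norm at most $\rho$. By (\ref{eq3.3}), $w_{ij},w_{il}\geq3/4$ and $w_{jl}=0$. The vector $y$ with entries $(\sqrt2,-1,-1)$ at $(i,j,l)$ and zeros elsewhere satisfies $y^\intercal Wy\leq4-3\sqrt2<0$. Now apply (i).\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:4.2}}.\ Work on the event where (\ref{eq4.1}) and the conclusions of Proposition \ref{prop:4.1}(i) and Lemma \ref{le:B.2} hold. The constraint in (\ref{eq3.4}) is then $W\succeq0$. Write $e_{ij}=\|w_{ij}\wh C_{\ve,ij}-C_{\ve,ij}\|_{\rm S}$. The triangle inequality and Lemma \ref{le:B.2} give
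\begin{equation}\label{eqA.2}
\big|e_{ij}-a_{ij}|1-w_{ij}|\big|\leq\delta|w_{ij}|,\qquad e_{ij}\geq\dl|w_{ij}|.
\end{equation}
Taking $w_{ij}=1$ shows that $\dl\leq\delta$. Taking $W$ to be a minimiser in (\ref{eq2.2}) shows that $\ell_+\leq\Psi(\delta)$.

For the lower bounds, let $W\succeq0$ have error $\ell=\max_i\sum_je_{ij}$. It suffices to prove
\begin{equation}\label{eqA.3}
\Psi(\dl)\leq M(\ell+\delta^{1-\iota}),\qquad\Psi(\delta)\leq M(\delta/\dl)\ell.
\end{equation}
The choice $R=I$ gives $\Psi(\dl)\leq\Psi(\delta)\leq\varpi+1$, so we may suppose that $\ell\leq c_\zeta/8$. For large $T$ we also have $\delta\leq c_\zeta/8$. By (\ref{eqA.2}), $(a_{ii}-\delta)|1-w_{ii}|\leq\ell+\delta$, and hence
\[
|1-w_{ii}|\leq\eta:=2(\ell+\delta)/c_\zeta\leq1/2.
\]
Define a correlation matrix by $r_{ij}=w_{ij}/(w_{ii}w_{jj})^{1/2}$. Since $|r_{ij}|\leq1$,
\begin{equation}\label{eqA.4}
|w_{ij}|\leq3/2,\qquad|r_{ij}|\leq2|w_{ij}|,\qquad|r_{ij}-w_{ij}|\leq\eta.
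\end{equation}
Thus $\dl\,\kappa(R)\leq2\ell$ and
\[
b(R)\leq\varpi\eta+\max_i\sum_ja_{ij}|1-w_{ij}|.
\]
By (\ref{eqA.2}) and (\ref{eqA.4}), $a_{ij}|1-w_{ij}|\leq e_{ij}+3\min(a_{ij},\delta)$, which yields the first inequality in (\ref{eqA.3}). By (\ref{eqA.2}) we also have $a_{ij}|1-w_{ij}|\leq(1+\delta/\dl)e_{ij}$. Moreover $\delta\leq2(\delta/\dl)\ell$, because $\kappa(R)\geq1$. These bounds yield the second inequality in (\ref{eqA.3}).

The last assertion of the proposition follows because $\Psi(s)$ is non-decreasing and $\Psi(s)/s$ is non-increasing.\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:4.3}}.\ Take a random partition attaining $\phi(m)$, and let $r_{ij}$ be the probability that $i$ and $j$ lie in the same part. Then $R$ is an average of correlation matrices, $b(R)=\phi(m)$ and $\kappa(R)\leq m$. Hence $\ell_+\leq\Psi(\delta)\leq\phi(m)+m\delta$ w.p.a.1. The choice $m=T^{1/2-\gamma}$ gives the upper bound.

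Now let $R$ attain $\Psi(\dl)$. Then $b(R)\leq\Psi(\dl)$ and
\[
\|R\|\leq\kappa(R)\leq(\varpi+1)/\dl\leq K:=T^{(1+\gamma)/2}/4.
\]
Apply Lemma \ref{le:B.3} with $h=(\gamma/4)\log T$. Since $4Ke^{2h}=T^{1/2+\gamma}$ and $1+h^{-1}\log K\leq4/\gamma$, we obtain
\[
\phi\big(T^{1/2+\gamma}\big)^2\leq M\gamma^{-1}\Psi(\dl)+M(\gamma\log T)^{-2}.
\]
By Proposition \ref{prop:4.2}, $\Psi(\dl)\leq M(\ell_++\delta^{1-\iota})$ w.p.a.1. As $\delta^{1-\iota}\leq(\log T)^{-2}$, the lower bound follows.\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:4.4}}.\ Choose a deterministic $\ell\to0$ with $\ell\geq\delta$ such that, w.p.a.1, (\ref{eq4.1}) holds, $W\succeq0$ and $\|\wt C_\ve(W)-C_\ve\|_{\rm O}\leq\ell$. Fix a sample in this event. Each block of the error has operator norm at most $\ell$, so
\[
\|C_{\ve,ij}\|_{\rm O}|1-w_{ij}|\leq\ell+\delta|w_{ij}|.
\]
As in the proof of Proposition \ref{prop:4.2}, the normalised matrix $R$ satisfies (\ref{eqA.4}) with $\eta\leq M\ell$. Hence $\|C_{\ve,ij}\|_{\rm O}(1-r_{ij})\leq M\ell$. The trace norm of $C_{\ve,ij}$ is at most ${\sf E}(|\ve_{it}||\ve_{jt}|)\leq M$, so $a_{ij}^2\leq M\|C_{\ve,ij}\|_{\rm O}$. It follows that $a_{ij}(1-r_{ij})\leq M\min(a_{ij},\ell^{1/2})$, and so $b(R)\leq M\ell^{(1-\iota)/2}$.

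To bound $\|R\|$, put $\Delta_i=(I-\Pi)\X_i^\ast\X_i(I-\Pi)$ and $\tau_i=\tr\,\Delta_i=\tr\,\wh C_{\ve,ii}\geq c_\zeta/2$. Let $y$ be a leading unit eigenvector of $W$, let $z$ be standard normal in ${\mathbb R}^T$, and set $x_i=(y_i/\tau_i)\X_i(I-\Pi)z$. Averaging over $z$ gives ${\sf E}_z|x|^2=\sum_iy_i^2/\tau_i\leq2/c_\zeta$ and
\[
{\sf E}_z\langle x,\wt C_\ve(W)x\rangle=\sum_{i,j}y_iy_jw_{ij}\frac{\tr(\Delta_i\Delta_j)}{\tau_i\tau_j}\geq\frac{\|W\|}{T}.
\]
The inequality follows from Schur's product theorem, because the numbers $\tr(\Delta_i\Delta_j)/(\tau_i\tau_j)-1/T$ form the Gram matrix of the matrices $\Delta_i/\tau_i-I/T$. Since $\|\wt C_\ve(W)\|_{\rm O}\leq\varpi+\ell$, we get $\|R\|\leq2\|W\|\leq MT$.

Lemma \ref{le:B.3}, with $K=MT$ and $h=(\gamma/4)\log T$, now shows that $\phi(4MT^{1+\gamma/2})\to0$. The claim follows since $\phi$ is non-increasing.\hfill$\blacksquare$

\medskip
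\noindent{\bf Proof of Theorem \ref{thm:4.5}}.\ We use an operator form of diagonal dominance. Let $E=\wt C_\ve(W)-C_\ve$ and $H_{ij}=(E_{ij}E_{ij}^\ast)^{1/2}$. Since $E_{ji}=E_{ij}^\ast$, the singular value decomposition of $E_{ij}$ gives
\[
2|\langle x_i,E_{ij}x_j\rangle|\leq\langle x_i,H_{ij}x_i\rangle+\langle x_j,H_{ji}x_j\rangle.
\]
Put $D_i^\circ=\sum_jH_{ij}$. Summing over $i$ and $j$ shows that $E+\diag(D_i^\circ)\succeq0$, that is,
\[
\wt C_\ve(W)+\diag(D_i^\circ)\succeq C_\ve\succeq0.
\]
Also $\|D_i^\circ\|_{\rm S}\leq\sum_j\|E_{ij}\|_{\rm S}$.

Let $P_i$ be the projection onto the range of $\X_i(I-\Pi)$, the span of the residual curves. Multiplying on both sides by $\diag(P_i)$ leaves $\wt C_\ve(W)$ unchanged, so the operators $P_iD_i^\circ P_i$ are feasible for (\ref{eq3.5}). The programme minimises a norm over a non-empty closed set in finite dimensions. It therefore has a solution, and its value is at most $\|E\|_{{\rm S},1}$. This proves (\ref{eq4.5}). As $\wt C_\chi\succeq0$, we also have $\wt C_X^+(W)\succeq0$.

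For a thresholding rule, on (\ref{eq4.1}), every block has error at most $\rho+\delta\leq3\rho/2$. An off-diagonal block with $a_{ij}\leq\rho/2$ is set to zero and has error $a_{ij}$. Each off-diagonal error is thus at most $3\min(a_{ij},\rho)$, and
\[
\|E\|_{{\rm S},1}\leq3\varpi\rho^{1-\iota}+3\rho/2\leq5\varpi\rho^{1-\iota}.
\]
This gives the last claim.\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:5.1}}.\ By Proposition \ref{prop:4.2} with $\iota=0$, it is enough to bound $\Psi$. Write a correlation matrix as $r_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$.

{\em Lower bound.} Along an edge, $|v_i-v_j|^2\leq2b(R)/a_0$. If $b(R)>0$, put $h=\{a_0/(2b(R))\}^{1/2}$. Vertices within distance $h$ then satisfy $|v_i-v_j|\leq1$, that is, $r_{ij}\geq1/2$. Thus $\kappa(R)\geq V(h)/2$ and
\[
b(R)+s\kappa(R)\geq(a_0/2)\Gamma(s).
\]
If $b(R)=0$, the same bound follows on letting $h\to\infty$.

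{\em Upper bound.} Fix $h$ and take the random partition ${\mathcal P}$ of Appendix C. Let ${\mathcal P}(i)$ be the part containing $i$, and let $\{{\bf e}_S\}$ be orthonormal vectors indexed by vertex sets. Define
\[
u_i=\min\big\{h/\beta,\ {\rm dist}(i,{\mathcal P}(i)^c)\big\}\,{\bf e}_{{\mathcal P}(i)}.
\]
Then ${\sf E}|u_i|^2\geq h^2/(2\beta^2)$, and $|u_i-u_j|^2\leq2$ for adjacent $i$ and $j$. Let $v_i$ be $u_i$ normalised in $L^2$ of the partition. Along an edge we get $|v_i-v_j|\leq4\beta/h$, so $b(R)\leq8\varpi\beta^2h^{-2}$. Vertices at distance more than $h$ never share a part, so $\kappa(R)\leq V(h)$. Hence $\Psi(s)\leq M\Gamma(s)$.

{\em Special cases.} Let $s$ be $\delta$ or $\dl$, so that $s=T^{-1/2+o(1)}$ and $sN\geq1$.

In (i), $V(h)\geq\min(h,T^{1/6})$, so $\Gamma(s)\geq\min(s^{2/3},sT^{1/6})$.

In (ii), $V(h)$ is of order $\min\{(1+h)^d,N\}$, so $\Gamma(s)$ is of order $s^{2/(d+2)}$.

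In (iii), $\min(2^{h-1},N)\leq V(h)\leq3\cdot2^h$, so $\Gamma(s)$ is of order $\{\log(1/s)\}^{-2}$.

In these three cases the term $-\delta$ is negligible. In (iv), let $\bar v=N^{-1}\sum_iv_i$, so that $|\bar v|^2\leq\kappa(R)/N$. The spectral gap gives
\[
\frac{Nb(R)}{a_0}\geq\sum_{\{i,j\}\ {\rm edge}}|v_i-v_j|^2\geq g\sum_i|v_i-\bar v|^2\geq g\{N-\kappa(R)\}.
\]
Therefore $\min(a_0g,sN)/2\leq\Psi(s)\leq\varpi+1$.\hfill$\blacksquare$

\section*{Appendix B:\ Proofs of technical lemmas}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

For a real matrix $Y$, write $\sigma(Y)=\min_{|z|=1}|Yz|$. The first lemma is a standard bound through distances between columns.

\begin{lemma}\label{le:B.1}
Let $Y=Y_0+\lambda^{1/2}Z$ be an $n_1\times n_2$ matrix with $n_2\leq n_1/2$, where $Z$ has i.i.d.\ standard normal entries and is independent of $Y_0$. Then $\sigma(Y)^2\geq\lambda n_1/(4n_2)$ with probability at least $1-n_2e^{-n_1/32}$.
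\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:B.1}}.\ Let $d_k$ be the distance from column $k$ to the span of the other columns. Given $Y_0$ and those columns, $d_k^2/\lambda$ is non-central chi-squared with $\nu\geq n_1/2$ degrees of freedom. It stochastically dominates $\chi^2_\nu$, and ${\sf P}(\chi_\nu^2\leq\nu/2)\leq e^{-\nu/16}$ by Chernoff's bound. So $\min_kd_k^2\geq\lambda n_1/4$ with the stated probability. Finally, $|Yz|\geq|z_k|d_k$ for every $k$, and a unit vector has some coordinate with $z_k^2\geq1/n_2$.\hfill$\blacksquare$

\begin{lemma}\label{le:B.2}
Suppose that Assumption \ref{ass:1} holds and $n\leq T/2$, with $n$ and $\dl$ as in (\ref{eq4.2}). With probability at least $1-2/T$,
\[
\|w\wh C_{\ve,ij}-C_{\ve,ij}\|_{\rm S}\geq\dl\,|w|\qquad\text{for all }i,j\text{ and all }w\in{\mathbb R}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:B.2}}.\ Fix $i$ and $j$, possibly equal. We compress to subspaces on which the signal vanishes. Let $U_1:{\mathbb R}^n\to{\mathscr H}_i$ be an isometry onto the span of the first $n$ eigenfunctions of $C_{\zeta,ii}$. Within the span of the first $3n$ eigenfunctions of $C_{\zeta,jj}$, the $2n$ equations
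\[
U_1^\ast C_{\zeta,ij}y=0,\qquad U_1^\ast C_{\ve,ij}y=0
\]
define a subspace of dimension at least $n\geq2(q+1)$. Let $U_2:{\mathbb R}^{q+1}\to{\mathscr H}_j$ be an isometry into it. Then $U_1^\ast\zeta_{it}$ and $U_2^\ast\zeta_{jt}$ are independent Gaussian vectors. Their covariance matrices are at least $\lambda I$, where $\lambda=c_\zeta(3n)^{-\alpha}$.

Let $Y_1$ and $Y_2$ be the matrices with rows $U_1^\ast X_{it}$ and $U_2^\ast X_{jt}$, $t=1,\cdots,T$. We have
\[
U_1^\ast(w\wh C_{\ve,ij}-C_{\ve,ij})U_2=wT^{-1}Y_1^\intercal(I-\Pi)Y_2.
\]
The matrix $\Pi Y_2$ has $q+1$ columns and rank at most $q$, so it annihilates a unit vector. This holds however $\Pi$ depends on the data. Consequently,
\begin{equation}\label{eqB.1}
\|w\wh C_{\ve,ij}-C_{\ve,ij}\|_{\rm S}\geq|w|T^{-1}\sigma(Y_1^\intercal Y_2)\geq|w|T^{-1}\sigma(Y_1)\sigma(Q^\intercal Y_2),
\end{equation}
where $Q=Y_1(Y_1^\intercal Y_1)^{-1/2}$ exists almost surely and has orthonormal columns.

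Condition on $\{(\chi_t,\ve_t')\}$. Then $Y_1$ and $Y_2$ are independent, and each has a distribution of the form in Lemma \ref{le:B.1}. Given $Y_1$, so does the $n\times(q+1)$ matrix $Q^\intercal Y_2$. Thus
\[
\sigma(Y_1)^2\geq\frac{\lambda T}{4n},\qquad\sigma(Q^\intercal Y_2)^2\geq\frac{\lambda n}{4(q+1)},
\]
except with probability at most $2Te^{-n/32}\leq2/(N^2T)$. Substitute these bounds into (\ref{eqB.1}) and take a union bound over the $N^2$ pairs.\hfill$\blacksquare$

\medskip
The last lemma is a Cheeger-type inequality. It converts an arbitrary correlation matrix into a random partition, with bounds that do not involve $N$.

\begin{lemma}\label{le:B.3}
Suppose that Assumption \ref{ass:2}(i) holds. Let $R$ be a correlation matrix with $\|R\|\leq K$ and $b(R)\leq b$, where $b>0$. For every $h>0$,
\begin{equation}\label{eqB.2}
\phi\big(4Ke^{2h}\big)\leq9\varpi\Big\{b\Big(1+\frac{\log K}{h}\Big)\Big\}^{1/2}+\frac{5\varpi^2}{(1-\iota)h}.
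\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:B.3}}.\ {\em Step 1: duality.} For a probability vector $\nu$, put $\mu_{ij}=(\nu_i+\nu_j)a_{ij}$ if $i\neq j$, and $\mu_{ii}=0$. The cost of a partition is the sum of $\mu_{ij}$ over the separated pairs $i<j$. By the minimax theorem for finite games, $\phi(m)$ is the maximum over $\nu$ of the smallest cost of a deterministic partition with parts of size at most $m$. By continuity, it suffices to bound this cost when all $\nu_i>0$. Set
\[
\pi_i=\nu_i+\sum_j\mu_{ij},\qquad\pi(S)=\sum_{i\in S}\pi_i,
\]
and note that $\sum_i\pi_i\leq1+2\varpi\leq3\varpi$.

{\em Step 2: separation of scales.} Divide the indices into classes according to the value of $\lfloor\theta+h^{-1}\log\pi_i\rfloor$, where $\theta$ is uniform on $[0,1]$. A pair is separated with probability at most $h^{-1}|\log(\pi_i/\pi_j)|$. When $\mu_{ij}>0$, both $\pi_i$ and $\pi_j$ exceed $\mu_{ij}$, so
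\[
|\log(\pi_i/\pi_j)|\leq\log(\pi_i/\mu_{ij})+\log(\pi_j/\mu_{ij}).
\]
Summing over ordered pairs with $\mu_{ij}>0$, the expected cost is at most
\[
\frac1h\sum_{i,j}\mu_{ij}\log\frac{\pi_i}{\mu_{ij}}\leq\frac1h\sum_{i,j}\Big(\pi_ia_{ij}+\mu_{ij}\log\frac1{a_{ij}}\Big)\leq\frac1h\Big(3\varpi^2+\frac{2\varpi}{1-\iota}\Big).
\]
Here we used $\log x\leq x$ and $a\log(1/a)\leq a^\iota/(1-\iota)$. Fix a $\theta$ whose cost is at most the last term of (\ref{eqB.2}). Within each class, $\pi_i/\pi_j\leq e^h$.

{\em Step 3: a large return probability.} Let $U$ be any non-empty subset of a class. All matrices in Steps 3 and 4 are indexed by $U$. Define the symmetric matrix $L$ by
\[
f^\intercal Lf=\sum_{i<j,\ i,j\in U}\mu_{ij}(f_i-f_j)^2.
\]
With $\Theta=\diag(\pi_i)$ and $R_U$ the principal submatrix of $R$, let
\[
{\mathcal L}=\Theta^{-1/2}L\Theta^{-1/2},\qquad\Omega=\Theta^{1/2}R_U\Theta^{1/2}/\pi(U).
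\]
Then $\tr\,\Omega=1$ and $0\preceq\Omega\preceq K\Theta/\pi(U)$. Since $\nu_i\leq\pi_i$,
\[
\tr(\Omega{\mathcal L})=\frac2{\pi(U)}\sum_{i\in U}\nu_i\sum_{j\in U}a_{ij}(1-r_{ij})\leq2b.
\]
Take $\tau=h/(2b)$. Jensen's inequality in an eigenbasis of ${\mathcal L}$ gives
\[
e^{-h}\leq\tr\big(\Omega e^{-\tau{\mathcal L}}\big)\leq K\sum_{i\in U}\frac{\pi_i}{\pi(U)}\big(e^{-\tau{\mathcal L}}\big)_{ii}.
\]
Hence there is an index $o\in U$ for which $p(x)=(e^{-x{\mathcal L}})_{oo}$ satisfies $p(\tau)\geq e^{-h}/K$. The function $p$ is a mixture of exponentials, so it is log-convex, and $p(0)=1$. Therefore
\[
-\frac{p'(\tau)}{p(\tau)}\leq-\frac{\log p(\tau)}{\tau}\leq\omega:=2b\Big(1+\frac{\log K}h\Big).
\]

{\em Step 4: a small set with a small boundary.} Let $f$ be column $o$ of $\Theta^{-1/2}e^{-\tau{\mathcal L}/2}\Theta^{-1/2}$. It is non-negative, because $-{\mathcal L}$ has non-negative off-diagonal entries. Using ${\mathcal L}\Theta^{1/2}{\bf 1}=0$ and writing $s=p(\tau)/\pi_o$, we have
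\[
\sum_i\pi_if_i=1,\qquad\sum_i\pi_if_i^2=s,\qquad f^\intercal Lf=-p'(\tau)/\pi_o\leq\omega s.
\]
Put $u_i=\max(f_i-s/4,0)$. Since $u_i^2\geq f_i^2-sf_i/2$, we get $\sum_i\pi_iu_i^2\geq s/2$, and so
\[
u^\intercal Lu\leq f^\intercal Lf\leq2\omega\sum_i\pi_iu_i^2.
\]
By Markov's inequality, the support of $u$ has $\pi$-mass at most $4/s\leq4Ke^h\pi_o$. By Step 2, it has at most $4Ke^{2h}$ elements.

For $x\geq0$, let $S_x=\{i\in U:u_i^2>x\}$. The Cauchy--Schwarz inequality gives
\begin{align*}
\int_0^\infty\sum_{i\in S_x,\ j\in U\setminus S_x}\mu_{ij}\,dx&=\sum_{i<j,\ i,j\in U}\mu_{ij}|u_i^2-u_j^2|\\
&\leq(u^\intercal Lu)^{1/2}\Big(2\sum_i\pi_iu_i^2\Big)^{1/2}\leq2\omega^{1/2}\int_0^\infty\pi(S_x)\,dx.
\end{align*}
Thus some non-empty $S\subset U$ with at most $4Ke^{2h}$ elements satisfies
\[
\sum_{i\in S,\ j\in U\setminus S}\mu_{ij}\leq2\omega^{1/2}\pi(S).
\]

{\em Step 5: iteration.} In each class, remove such a set $S$ and repeat with the remaining indices until none is left. The removed sets form a partition with parts of the required size. The cost added to that of Step 2 is at most $2\omega^{1/2}\sum_i\pi_i\leq6\varpi\omega^{1/2}$, which is bounded by the first term of (\ref{eqB.2}).\hfill$\blacksquare$

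\section*{Appendix C:\ Padded random partitions}

The upper bound in Theorem \ref{thm:5.1} uses the following property of ${\mathcal G}$, for a constant $\beta$. For every $h>0$ there is a random partition of the vertices such that any two vertices in the same part are within graph distance $h$, and, for each vertex $i$, the ball of radius $h/\beta$ about $i$ lies in the part containing $i$ with probability at least $1/2$.

Planar graphs have this property with an absolute constant $\beta$. The result is due to Klein, Plotkin and Rao (1993) and Rao (1999); see Krauthgamer et al.\ (2005) for this formulation. Building vectors from the distance to the boundary of a part also follows Rao (1999).

For a $d$-dimensional lattice, use a uniformly shifted tiling of ${\mathbb R}^d$ by cubes of side $h/d$. A ball of radius $h/\beta$ is cut with probability at most $2d^2/\beta$, so $\beta=4d^2$ suffices.

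\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. {\em Econometrica} 59, 817--858.
\item Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. {\em Journal of the ACM} 62, article 42.
\item Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. {\em Annals of Statistics} 36, 2577--2604.
\item Damase, S. S. and Pascoe, J. E. (2026). On positive definite thresholding of correlation matrices. arXiv:2603.11040.
\item Elek, G. (2021). Uniform local amenability implies Property A. {\em Proceedings of the American Mathematical Society} 149. arXiv:1912.00806.
\item El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. {\em Annals of Statistics} 36, 2717--2756.
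\item Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. {\em Journal of the Royal Statistical Society B} 75, 603--680.
\item Fang, Q., Guo, S. and Qiao, X. (2024). Adaptive functional thresholding for sparse covariance function estimation in high dimensions. {\em Journal of the American Statistical Association} 119. arXiv:2207.06986.
\item Furrer, R. and Bengtsson, T. (2007). Estimation of high-dimensional prior and posterior covariance matrices in Kalman filter variants. {\em Journal of Multivariate Analysis} 98, 227--255.
\item Guillot, D. and Rajaratnam, B. (2012). Retaining positive definiteness in thresholded matrices. {\em Linear Algebra and its Applications} 436. arXiv:1108.3325.
\item Klein, P., Plotkin, S. A. and Rao, S. (1993). Excluded minors, network decomposition, and multicommodity flow. {\em 25th ACM Symposium on Theory of Computing}, 682--690.
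\item Krauthgamer, R., Lee, J. R., Mendel, M. and Naor, A. (2005). Measured descent: a new embedding method for finite metrics. {\em Geometric and Functional Analysis} 15, 839--858.
\item Leng, C., Li, D., Shang, H. L. and Xia, Y. (2024). Covariance function estimation for high-dimensional functional time series with dual factor structures. arXiv:2401.05784.
\item Leurgans, S. E., Moyeed, R. A. and Silverman, B. W. (1993). Canonical correlation analysis when the data are curves. {\em Journal of the Royal Statistical Society B} 55, 725--740.
\item Li, D., Qiao, X. and Wang, Z. (2023). Factor-guided estimation of large covariance matrix function with conditional functional sparsity. arXiv:2311.02450.
\item Rao, S. (1999). Small distortion and volume preserving embeddings for planar and Euclidean metrics. {\em 15th Symposium on Computational Geometry}, 300--306.
\item Romero, M., Wrochna, M. and \v{Z}ivn\'y, S. (2019). Treewidth-pliability and PTAS for Max-CSPs. arXiv:1911.03204.
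\item Steurer, D. (2010). {\em On the Complexity of Unique Games and Graph Expansion}. PhD thesis, Princeton University.
\item Xue, L., Ma, S. and Zou, H. (2012). Positive-definite $\ell_1$-penalized estimation of large covariance matrices. {\em Journal of the American Statistical Association} 107, 1480--1491.
\item Yu, G. (2000). The coarse Baum--Connes conjecture for spaces which admit a uniform embedding into Hilbert space. {\em Inventiones Mathematicae} 139, 201--240.
\end{list}}

\end{document}
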